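\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Cb}{\overline{C}}

\begin{document}
\title{On the Cost of Input Independence for the Sum Capacity of the Discrete Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sum capacity of a discrete memoryless multiple-access channel (MAC) is a maximum over independent inputs. Without the independence constraint, the problem is convex, and its value is the capacity under full cooperation of the users. We ask how large the ratio of the relaxed value to the sum capacity can be. For $K$ users and binary output, it is at most $\pi^2K/4$, and the constant $\pi^2/4$ is best possible as $K\to\infty$. The worst-case ratio for binary output equals $2$ for two users and exceeds $K$ for every $K\ge3$. For $n$ letters per user and $m$ outputs, with $K,n,m\ge2$, the worst-case ratio is $K\ln\min\{m,n^K\}$ up to absolute constant factors. It is $(2+o(1))K\ln m$ if $K,n,m\to\infty$ with $\ln m=o(K\ln n)$.
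\end{abstract}

\section{Introduction}
The sum capacity $C$ of a discrete memoryless MAC is the maximum of mutual information over product input distributions \cite{ahlswede,liao}. Mutual information is concave in the joint input distribution, so the difficulty of computing $C$ comes from the requirement that this distribution have rank one. Watanabe \cite{watanabe} reduced the two-user problem with binary output to the channel with two binary inputs and binary output, the $(2,2;2)$-MAC. B\"uhler and Wunder \cite{bw} showed that already this channel can have saddle points and suboptimal local maxima, and for growing alphabets the problem is NP-hard \cite{leditzky}. Calvo et al.\ \cite{calvo} proposed to obtain outer bounds by dropping the rank-one constraint; as noted in \cite{bw}, these bounds are often not tight. Dropping the constraint in the formula for $C$ gives the \emph{relaxed sum capacity} $\Cb$, which is also the capacity when all users know all messages. Seshadri et al.\ \cite{seshadri} showed that $\Cb$ can be an arbitrarily loose bound, and large gains from cooperation were also constructed in \cite{noorzad}. These examples use growing alphabets, and they do not tell how large the ratio $\Cb/C$ can be for a channel of a given size. We are not aware of earlier work on this question. The Gaussian MAC suggests an answer: for $K$ users with equal power constraints, coherent transmission multiplies the sum capacity by at most $K$, and this factor is approached at low power.

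{\bf Contributions.}
Let $G(K,n,m)$ be the supremum of $\Cb/C$ over all channels with $K\ge2$ users, $n\ge2$ letters per user and $m\ge2$ outputs. For binary output, we show that the Gaussian answer is correct for $K=2$ and too small for every $K\ge3$, and that
\[
\frac{\pi^2}{4}K-O(\sqrt K)\le G(K,n,2)\le\frac{\pi^2}{4}K .
\]
For all alphabets, we prove $G(K,n,m)=\Theta(K\ln\min\{m,n^K\})$ with absolute constants. In particular, for binary inputs and unrestricted output the worst case is of order $K^2$. If $K,n,m\to\infty$ with $\ln m=o(K\ln n)$, we also find the leading constant, which is $2$. The upper bounds rest on an asymptotically sharp inequality between $C$ and the Hellinger distance of two rows of the channel matrix. Finally, the upper bound of order $K\ln\min\{m,n^K\}$ is extended to all weighted sum-rates.

{\bf Organization.}
Section~\ref{sec:problem} states the problem and the standard facts that we use. Section~\ref{sec:general} treats two binary inputs, discusses related work and proves the Hellinger inequality. Section~\ref{sec:binary} is devoted to binary output and Section~\ref{sec:large} to arbitrary alphabets. Section~\ref{sec:concl} contains conclusions.

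\section{Problem formulation}\label{sec:problem}
We consider $K\ge2$ users, each with an input alphabet of size $n\ge2$, and an output alphabet of size $m\ge2$. We put
\[
r:=\min\{m,n^K\}.
\]
The output distribution for the input tuple $x=(x_1,\ldots,x_K)$ is $W_x=W(\cdot|x)$. For a distribution $P$ of $X=(X_1,\ldots,X_K)$, we write $I(P):=I(X;Y)$.

{\bf Notation and conventions.}
Information is measured in nats. We write $H$ for the binary entropy function, $\dist$ for Hamming distance, $a_+:=\max\{a,0\}$ and $\ln^+a:=(\ln a)_+$. The squared Hellinger distance
\[
h^2(Q,Q'):=\sum_y\left(\sqrt{Q(y)}-\sqrt{Q'(y)}\right)^2
\]
is jointly convex. For a function $f\ge0$ on a finite probability space, let $\Ent f:=\E[f\ln f]-\E f\,\ln\E f$, so that
\begin{equation}\label{eq:IEnt}
I(P)=\sum_y\Ent W(y|X).
\end{equation}
Let $d(a,z):=a\ln(a/z)-a+z$, with $d(0,z)=z$ and $d(a,0)=\infty$ for $a>0$. The following facts can be found in \cite[Ch.~3--5]{blm}.
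\begin{itemize}
\item[(F1)] $\Ent f=\min_{z\ge0}\E\,d(f,z)$, and the minimum is attained at $z=\E f$. Replacing $f$ by a conditional expectation of $f$ does not increase $\Ent f$.
\item[(F2)] $\E[fg]\le\Ent f+\E f\,\ln\E e^g$ for every real function $g$.
\item[(F3)] If $f$ is a function of $K$ independent variables, then $\Ent f\le\sum_k\E\Ent_kf$ and $\Var f\le\sum_k\E\Var_kf$. The index $k$ means that all variables except the $k$-th are held fixed.
\item[(F4)] If $f$ takes only the values $a$ and $b$, then $\Ent f\le\frac12(\sqrt a-\sqrt b)^2$.
\end{itemize}
Fact (F4) is the two-point logarithmic Sobolev inequality \cite{dsc}. For probabilities $q$ and $1-q$, its optimal constant is $\frac{q(1-q)}{1-2q}\ln\frac{1-q}{q}\le\sqrt{q(1-q)}\le\frac12$. We also use a familiar comparison of divergence and Hellinger distance (cf.\ \cite{birge}): for $u\ge0$ and $z>0$,
\begin{equation}\label{eq:d}
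(u-z)^2\le d(u^2,z^2)\le(u-z)^2\left(2+\ln^+\frac{u^2}{z^2}\right).
\end{equation}
By homogeneity it suffices to check this for $z=1$. The left inequality is then $2u(u\ln u-u+1)\ge0$. The right one holds because $d(u^2,1)$ has a double zero at $u=1$ and second derivative $4+4\ln u$.

{\bf Optimization problem.}
Let
\[
C:=\max_{P=P_1\times\cdots\times P_K}I(P),\qquad\Cb:=\max_PI(P).
\]
If $C=0$, no change of a single input changes $W_x$, and hence $\Cb=0$. We exclude such channels and study
\begin{equation}
G(K,n,m):=\sup_W\ \Cb/C .
\end{equation}
Since input letters can be duplicated and outputs left unused, $G$ is nondecreasing in $n$ and $m$. For the same reason, our upper bounds cover unequal input alphabets of size at most $n$.

\section{General properties}\label{sec:general}
\subsection{Two binary inputs; relation to prior work}\label{sec:two}
Let $K=n=2$. Given a joint distribution $P$, let $P'$ arise from it by exchanging the two letters of user 2. Then $(P+P')/2$ is the product of the first marginal of $P$ and the uniform distribution. Since $I$ is concave and nonnegative, $I((P+P')/2)\ge I(P)/2$. Thus
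\begin{equation}\label{eq:two}
G(2,2,m)\le2 .
\end{equation}
In general this argument gives only the factor $n^{K-1}$.

A smaller relaxation results if dependent inputs are allowed but all $2^K-1$ rate constraints of the capacity region are kept. Yao and Jafar \cite{yao} identified that region as the capacity region with non-signaling assistance, and showed that its worst-case sum-rate gain is $K$. The upper bound $K$ follows there from the constraints on the individual rates. These are absent from $\Cb$, for which the bound turns out to be false.

The closest precedents for our method come from collusion-resistant fingerprinting. There one minimizes, over channels, the largest mutual information obtainable with i.i.d.\ inputs. The channels obey the marking assumption: if all users send the same letter, that letter is received without error. The arcsine distribution was introduced in this setting by Tardos \cite{tardos}. Huang and Moulin \cite{huang} used it to bound the value of the binary game from below by $2/(\pi^2K)$ nats, and obtained the asymptotic value $1/(2K)$ under a regularity assumption. Dirichlet distributions were used for larger alphabets in \cite{skoric}; see \cite{boesten} for the asymptotic value. We take from this literature the idea of averaging over product distributions with arcsine or Dirichlet weights. Our channels need not obey a marking assumption, and those that give our lower bounds are very noisy.

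\subsection{Reduction to a one-dimensional problem}
We first bound $\Cb$ in terms of distances between rows. Suppose that $h^2(W_x,W_{x'})\le\Gamma$ for all $x,x'$. By \cite[Sec.~4.5]{gallager}, $\Cb$ is attained by a distribution on $N\le r$ tuples $x^{(1)},\ldots,x^{(N)}$, with probabilities $\lambda_i>0$. Let $W_i$ be the corresponding rows, $Q:=\sum_i\lambda_iW_i$ and $h_{iy}:=(\sqrt{W_i(y)}-\sqrt{Q(y)})^2$. Convexity gives $\sum_yh_{iy}\le\Gamma$. By (F1) and (\ref{eq:d}),
\begin{equation}\label{eq:Cbar}
\Cb\le\sum_{i,y}\lambda_ih_{iy}\left(2+\ln^+\frac{W_i(y)}{Q(y)}\right),
\end{equation}
where outputs with $Q(y)=0$ are omitted. We have $W_i(y)/Q(y)\le1/\lambda_i$ and $\sum_i\lambda_i\ln(1/\lambda_i)\le\ln r$. For $N=2$ we can use (F4) instead. This proves
\begin{lem}\label{lem:diam}
If $h^2(W_x,W_{x'})\le\Gamma$ for all $x,x'$, then $\Cb\le(2+\ln r)\Gamma$. If in addition $m=2$, then $\Cb\le\Gamma/2$.
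\end{lem}

To bound $\Gamma$, we join two input tuples by a one-parameter family of product distributions. Let $f\ge0$ be a function on $\{0,1\}^K$, where $K=1$ is allowed for the moment. Let $B=(B_1,\ldots,B_K)$ have i.i.d.\ Bernoulli$(t)$ entries, and put
\[
F(t):=\E f(B),\qquad\cE(t):=\Ent f(B),\qquad v:=t(1-t).
\]
We need the increasing function
\[
\chi(z):=2\int_0^1(1-\xi)e^{\xi z}\,d\xi=\sum_{j\ge0}\frac{2z^j}{(j+2)!},
\]
which satisfies $1\le\chi(z)\le e^z$ for $z\ge0$.
\begin{lem}\label{lem:ode}
Let $\omega>0$ be continuous and $Z>0$ be continuously differentiable on $[t_1,t_2]\subset(0,1)$. Assume that
\begin{equation}\label{eq:Z}
Z'\ge\frac{K}{2\omega v}\,\chi\!\left(\frac{1-2t}{Z\omega v}\right).
\end{equation}
Then
\[
\frac{F(t_2)}{Z(t_2)}-\frac{F(t_1)}{Z(t_1)}\le\int_{t_1}^{t_2}\cE(t)\,\omega(t)\,dt .
\]
\end{lem}
\begin{IEEEproof}
Let $\psi(\theta):=\ln\E e^{\theta(B_1-t)}$, so that $\psi(0)=\psi'(0)=0$. Since $1-t+te^\theta\ge e^{t\theta}$,
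\[
\psi''(\theta)=\frac{ve^\theta}{(1-t+te^\theta)^2}\le ve^{(1-2t)\theta}.
\]
Hence $\psi(\theta)\le\frac12v\theta^2\chi((1-2t)\theta)$. Moreover, $\E[f(B)\sum_k(B_k-t)]=vF'(t)$. Applying (F2) with $g=\theta\sum_k(B_k-t)$, we get
\[
\theta vF'-\tfrac12Kv\theta^2\chi((1-2t)\theta)\,F\le\cE .
\]
Choose $\theta=1/(Z\omega v)$ and multiply by $\omega$. By (\ref{eq:Z}), the left side is then at least $F'/Z-Z'F/Z^2=(F/Z)'$. Integration gives the claim.
\end{IEEEproof}

We will use Lemma~\ref{lem:ode} together with the identity
\begin{equation}\label{eq:sup}
\sup_{\sigma>0}\left(\frac{b}{\sigma+R}-\frac a\sigma\right)=\frac{(\sqrt b-\sqrt a)_+^2}{R}\qquad(a,b\ge0,\ R>0).
\end{equation}
For $b>a>0$, the supremum is attained at $\sigma=R\sqrt a/(\sqrt b-\sqrt a)$. In the other cases it is approached as $\sigma\to0$ or $\sigma\to\infty$.

\begin{prop}\label{prop:cube}
For every $K\ge1$ there is a probability measure $\mu_K$ on $[0,1]$ such that all $f\ge0$ on $\{0,1\}^K$ satisfy
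\[
\left(\sqrt{f(\mathbf1)}-\sqrt{f(\mathbf0)}\right)^2\le\frac{\pi^2K}{2}\int\cE\,d\mu_K .
\]
\end{prop}
\begin{IEEEproof}
For $K\le2$, take the point mass at $1/2$. By (F1) and (\ref{eq:d}),
\[
\cE(1/2)\ge\E\left(\sqrt{f(B)}-\sqrt{F(1/2)}\right)^2\ge2^{-K-1}\left(\sqrt{f(\mathbf1)}-\sqrt{f(\mathbf0)}\right)^2,
\]
and $2^{K+1}\le\pi^2K/2$.

Now let $K\ge3$. We use an arcsine measure whose two tails are replaced by atoms. Substitute
\[
t=\sin^2\frac{\ell}{\sqrt{2K}},\qquad0\le\ell\le\Lambda:=\pi\sqrt{K/2},
\]
and let $\omega:=d\ell/dt=\sqrt{K/(2v)}$. Define $t_0<1/2$ by $(1-t_0)^K=1/2$, and let $\ell_0$ be the corresponding value of $\ell$. Since $-\varphi^{-2}\ln\cos\varphi$ is increasing on $(0,\pi/2)$,
\[
\cos^{2K}\frac{1.15}{\sqrt{2K}}\ge\cos^6\frac{1.15}{\sqrt6}=0.503\ldots>\frac12,
\]
so $\ell_0\ge1.15$. Let $\nu$ consist of unit masses at $t_0$ and $1-t_0$ and of the density $\omega$ between them. Its total mass is $\Lambda-2\ell_0+2\le\Lambda-0.3$. Fix $\sigma>0$.

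We first treat the interval $[t_0,1-t_0]$. With $s:=\ell-\ell_0$, put
\[
Z:=\sigma+\frac1{\ln2}+\int_0^s\chi\!\left(\frac{2}{(\xi+1.28)^2}\right)d\xi\ \ge\ s+1.44 .
\]
We have $K/(2\omega v)=\omega$. Since $\cot\varphi\le1/\varphi$ on $(0,\pi)$, we also have
\[
\frac{1-2t}{\omega v}=2\sqrt{\frac2K}\,\cot\frac{2\ell}{\sqrt{2K}}\le\frac2\ell .
\]
As $\ell Z\ge(s+1.15)(s+1.44)\ge(s+1.28)^2$, condition (\ref{eq:Z}) holds. Therefore
\begin{equation}\label{eq:mid}
\frac{F(1-t_0)}{Z(1-t_0)}-\frac{F(t_0)}{\sigma+1/\ln2}\le\int_{t_0}^{1-t_0}\cE\,\omega\,dt .
\end{equation}
For $0\le z\le5/4$, the series for $\chi$ gives $\chi(z)-1\le\frac z3+\frac{z^2}{12(1-z/5)}\le\frac z3+\frac{z^2}9$. Hence
\[
\int_0^\infty\left[\chi\!\left(\frac{2}{(\xi+1.28)^2}\right)-1\right]d\xi\le\frac{2}{3\cdot1.28}+\frac{4}{27\cdot1.28^3}<0.6,
\]
and consequently
\begin{equation}\label{eq:Zend}
Z(1-t_0)+\tfrac12\le\sigma+\tfrac1{\ln2}+\Lambda-2\ell_0+1.1\le\sigma+\Lambda+0.3 .
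\end{equation}

Next we treat the two ends. For $\xi\in[0,1]$, let $\zeta(\xi):=\ln2-H((1-\xi)/2)$. A function with the equally likely values $c(1\pm\xi)$ has $\Ent$ equal to $c\,\zeta(\xi)$. The bound $H(q)\le2\ln2\sqrt{q(1-q)}$ \cite{lin} and Pinsker's inequality give, respectively,
\begin{align}
\zeta(\xi)&\ge\frac{\xi^2\ln2}{1+\sqrt{1-\xi^2}}\ge\frac{\xi^2\ln2}{(1+\sqrt{1-\xi})^2}=(1-\sqrt{1-\xi})^2\ln2,\label{eq:z1}\\
\zeta(\xi)&\ge\xi^2/2\ge2(\sqrt{1+\xi}-1)^2.\label{eq:z2}
\end{align}
At $t=t_0$, the event $B=\mathbf0$ has probability $1/2$. We replace $f$ by its conditional expectation given the indicator of this event. If $f(\mathbf0)=F(t_0)(1-\xi)$ with $\xi\ge0$, then (F1) gives $\cE(t_0)\ge F(t_0)\zeta(\xi)$. By (\ref{eq:z1}) and (\ref{eq:sup}), we thus have in all cases
\begin{equation}\label{eq:low}
\cE(t_0)\ge\left(\sqrt{F(t_0)}-\sqrt{f(\mathbf0)}\right)_+^2\ln2\ge\frac{F(t_0)}{\sigma+1/\ln2}-\frac{f(\mathbf0)}{\sigma}.
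\end{equation}
In the same way, the event $B=\mathbf1$ at $t=1-t_0$ and (\ref{eq:z2}) give
\begin{equation}\label{eq:high}
\cE(1-t_0)\ge2\left(\sqrt{f(\mathbf1)}-\sqrt{F(1-t_0)}\right)_+^2\ge\frac{f(\mathbf1)}{Z(1-t_0)+1/2}-\frac{F(1-t_0)}{Z(1-t_0)}.
\end{equation}

Adding (\ref{eq:mid}), (\ref{eq:low}) and (\ref{eq:high}) and using (\ref{eq:Zend}), we find
\[
\frac{f(\mathbf1)}{\sigma+\Lambda+0.3}-\frac{f(\mathbf0)}{\sigma}\le\int\cE\,d\nu\qquad\text{for all }\sigma>0.
\]
Let $\mu_K$ be $\nu$ divided by its total mass. By (\ref{eq:sup}),
\[
\left(\sqrt{f(\mathbf1)}-\sqrt{f(\mathbf0)}\right)_+^2\le(\Lambda+0.3)(\Lambda-0.3)\int\cE\,d\mu_K\le\Lambda^2\int\cE\,d\mu_K .
\]
The measure $\mu_K$ is invariant under $t\mapsto1-t$, so the same bound holds with $\mathbf0$ and $\mathbf1$ exchanged.
\end{IEEEproof}

Given two input tuples $x\ne x'$, let user $k$ send $x_k$ if $B_k=0$ and $x'_k$ if $B_k=1$. This is a product distribution for every $t$, and the input depends on only $\dist(x,x')$ of the bits. We apply Proposition~\ref{prop:cube} to $W(y|X)$ as a function of these bits and sum over $y$. By (\ref{eq:IEnt}), we obtain
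\begin{thm}\label{thm:hell}
For every discrete memoryless MAC and all input tuples $x,x'$,
\[
h^2(W_x,W_{x'})\le\frac{\pi^2}{2}\,\dist(x,x')\,C .
\]
\end{thm}

Under the marking assumption, $h^2(W_{\mathbf0},W_{\mathbf1})=2$. Proposition~\ref{prop:cube} therefore also improves the bound $2/(\pi^2K)$ quoted in Section~\ref{sec:two} to $4/(\pi^2K)$, for every $K$.

\section{The MAC with binary output}\label{sec:binary}
Let $m=2$. Lemma~\ref{lem:diam} and Theorem~\ref{thm:hell} give $\Cb\le\pi^2KC/4$. For $K=2$ we can say more. Since $\Cb$ is attained on two tuples, we may restrict both users to two letters. This preserves $\Cb$ and does not increase $C$, so (\ref{eq:two}) gives $G(2,n,2)\le2$.

For a lower bound we must control all product distributions, including those with unequal marginals. The following lemma does this for functions of a sum of bits. Given nonnegative numbers $\alpha_0,\ldots,\alpha_{K-1}$ and $\beta_1,\ldots,\beta_K$, define
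\begin{equation}\label{eq:profile}
u_0:=0,\qquad z_s:=u_s+\alpha_s,\qquad u_{s+1}:=z_s+\beta_{s+1}\qquad(0\le s<K).
\end{equation}
\begin{lem}\label{lem:count}
Let $S$ be a sum of $K$ independent Bernoulli variables with arbitrary parameters. Then, omitting terms with coefficient zero,
\begin{align}
\Var u_S&\le\E\left[S\beta_S^2+(K-S)\alpha_S^2\right],\label{eq:var}\\
\Ent u_S^2&\le\E\left[S\,d(u_S^2,z_{S-1}^2)+(K-S)\,d(u_S^2,z_S^2)\right].\label{eq:ent}
\end{align}
\end{lem}
\begin{IEEEproof}
Write $S=\sum_kB_k$. The variable $z_{S-B_k}$ does not depend on $B_k$. Hence $\E\Var_ku_S\le\E(u_S-z_{S-B_k})^2$, and (F1) gives $\E\Ent_ku_S^2\le\E\,d(u_S^2,z^2_{S-B_k})$. We sum over $k$ and use (F3). Exactly $S$ indices have $S-B_k=S-1$, and the others have $S-B_k=S$.
\end{IEEEproof}

We choose $\alpha_0=\beta_K=K^{-1/2}$ and
\[
\alpha_s=\sqrt{\frac{s}{K(K-s)}},\qquad\beta_s=\sqrt{\frac{K-s}{Ks}}\qquad(0<s<K).
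\]
The bracket in (\ref{eq:var}) is then identically $1$, and
\begin{equation}\label{eq:gK}
g_K:=\frac{u_K^2}{4}=\frac K4\left(\frac2K+\sum_{s=1}^{K-1}\frac1{\sqrt{s(K-s)}}\right)^2 .
\end{equation}
Consider the channel with inputs in $\{0,1\}$ and
\[
W(1|x)=\tfrac12+\varepsilon\,u_{x_1+\cdots+x_K}.
\]
Expanding $H$ at $1/2$ gives $I(P)=2\varepsilon^2\Var u_{X_1+\cdots+X_K}+O(\varepsilon^3)$ as $\varepsilon\to0$, uniformly in $P$. The variance is at most $1$ for every product distribution. It equals $g_K$ for the uniform distribution on $\{\mathbf0,\mathbf1\}$. Therefore $G(K,2,2)\ge g_K$.

Each term of the sum in (\ref{eq:gK}) is at least $2/K$, with equality only for $s=K/2$. Thus $g_2=2$ and $g_K>K$ for $K\ge3$. By convexity of the summand, the sum is at least
\[
\int_1^{K-1}\frac{ds}{\sqrt{s(K-s)}}=\pi-4\arcsin\frac1{\sqrt K}.
\]
Altogether, we have proved
\begin{thm}\label{thm:binary}
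For all $K,n\ge2$,
\[
g_K\le G(K,n,2)\le\frac{\pi^2}{4}K,
\]
and $g_K=\frac{\pi^2}{4}K-O(\sqrt K)$. Moreover, $G(2,n,2)=2$, and $G(K,n,2)>K$ for $K\ge3$.
\end{thm}

For example, $G(3,2,2)\ge g_3>3.24$. In view of Lemma~\ref{lem:diam}, the theorem also shows that $\pi^2/2$ cannot be replaced by a smaller absolute constant in Theorem~\ref{thm:hell}.

\section{The MAC with arbitrary alphabets}\label{sec:large}
\subsection{The order of growth}\label{sec:order}
Lemma~\ref{lem:diam} and Theorem~\ref{thm:hell} give $G(K,n,m)\le\frac{\pi^2}2K(2+\ln r)$. For lower bounds we use channels that are almost always erased. Let $N\le m-1$, let $c_1,\ldots,c_N$ be input tuples, and let $f_1,\ldots,f_N\ge0$ be functions of the input. Suppose that $f_i(c_i)=A$ and $f_i(c_j)=0$ for $j\ne i$, and that $\sum_i\Ent f_i\le A'$ for every product distribution. Put
\[
W(i|x)=\varepsilon f_i(x)\quad(1\le i\le N),\qquad W(0|x)=1-\varepsilon\sum_if_i(x).
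\]
By (\ref{eq:IEnt}), $I(P)=\varepsilon\sum_i\Ent f_i+O(\varepsilon^2)$ uniformly in $P$. The uniform distribution on the $c_i$ gives $\sum_i\Ent f_i=A\ln N$. Letting $\varepsilon\to0$, we obtain
\begin{equation}\label{eq:erasure}
G(K,n,m)\ge\frac{A}{A'}\ln N .
\end{equation}

Let $\rho:=\max\{1,\lfloor K/16\rfloor\}\ge K/32$. There is an $n$-ary code of length $K$ with minimum distance at least $2\rho$ and at least $n^{K/4}$ words. For $\rho=1$, take the words with coordinate sum zero modulo $n$. Otherwise $2\rho\le K/8$, so a ball of radius $2\rho-1$ has at most $n^{K/8}e^{KH(1/8)}\le n^{3K/4}$ points, and a greedy choice gives the code.

Assume $m\ge3$. Take $m-1$ words $c_i$ of this code, or all of them if there are fewer. Their number $N$ satisfies $\ln N\ge\frac14\ln r$. Define
\[
f_i(x):=\left(\rho-\dist(x,c_i)\right)_+^2,
\]
so that $A=\rho^2$. Fix all inputs except $x_k$. The function $f_i$ then vanishes for all $x_k$, unless $c_i$ differs from the fixed inputs in at most $\rho-1$ places. Two such words would have distance at most $2\rho-1$, so there is at most one. For this word, $\sqrt{f_i}$ takes at most two values as $x_k$ varies, and they differ by at most $1$. Hence $\sum_i\Ent_kf_i\le1/2$ by (F4), and (F3) allows us to take $A'=K/2$. Now (\ref{eq:erasure}) gives
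\[
G(K,n,m)\ge\frac{2\rho^2}{K}\ln N\ge2^{-11}K\ln r .
\]
For $m=2$, the same bound follows from Theorem~\ref{thm:binary}. We have obtained
\begin{thm}\label{thm:order}
For all $K,n,m\ge2$ and $r=\min\{m,n^K\}$,
\[
2^{-11}K\ln r\le G(K,n,m)\le\frac{\pi^2}{2}K(2+\ln r).
\]
\end{thm}

\subsection{The constant for large alphabets}
Theorem~\ref{thm:hell} compares two input tuples at a time. To find the leading constant, we use product distributions that mix many tuples.
\begin{prop}\label{prop:upper}
As $K,m\to\infty$, we have $G(K,n,m)\le(2+o(1))K\ln r$, uniformly in $n\ge2$.
\end{prop}
\begin{IEEEproof}
We use the notation of (\ref{eq:Cbar}) with $\Gamma:=\pi^2KC/2$, and fix $\tau\in(0,1/2)$. Let
\[
\cS_y:=\{i:W_i(y)>\tau^{-3}Q(y)\},\qquad J:=\sum_y\sum_{i\in\cS_y}\lambda_ih_{iy}.
\]
By Markov's inequality, $\lambda(\cS_y)\le\tau^3$. The logarithm in (\ref{eq:Cbar}) is at most $3\ln(1/\tau)$ for $i\notin\cS_y$. For $i\in\cS_y$, it is at most $\ln(1/\lambda_i)\le\ln r+1/(r\lambda_i)$. Since $\sum_yh_{iy}\le\Gamma$ and $N\le r$,
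\begin{equation}\label{eq:J}
\Cb\le J\ln r+3\left(1+\ln\tfrac1\tau\right)\Gamma .
\end{equation}
It remains to bound $J$.

For a probability vector $\bq$ on $\{1,\ldots,N\}$, let each user $k$ independently draw an index $i$ from $\bq$ and send $x_k^{(i)}$. Let $F_y(\bq)$ and $\cE_y(\bq)$ be the values of $\E W(y|X)$ and $\Ent W(y|X)$ for this product distribution. Then $\sum_y\cE_y(\bq)\le C$, and $F_y(\mathbf e_i)=W_i(y)$ for the unit vectors $\mathbf e_i$. If $\bq$ and $\bq'$ have total variation distance at most $\tau$, the two inputs can be coupled with expected Hamming distance at most $\tau K$. Theorem~\ref{thm:hell} and convexity of $h^2$ then give
\begin{equation}\label{eq:couple}
\sum_y\left(\sqrt{F_y(\bq)}-\sqrt{F_y(\bq')}\right)^2\le\tau\Gamma .
\end{equation}

Let $\bp$, $U$ and $T$ be independent, where $\bp$ has the Dirichlet distribution with parameter vector $\lambda/2$, $U$ has distribution $\lambda$, and $T$ has density $1/(2\sqrt{1-t})$ on $(0,1)$. Put $\bp(t):=t\mathbf e_U+(1-t)\bp$. We use the standard identity (cf.\ \cite{sethuraman})
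\begin{equation}\label{eq:dir}
\E\,g(U,\bp(T))=\E\sum_ip_i\,g(i,\bp)\qquad(g\ge0).
\end{equation}
To verify it, write $\bp$ as a normalized vector of independent gamma variables with shapes $\lambda_j/2$, and add an independent standard exponential variable to its $i$-th entry. The share of this variable in the new total has the law of $T$ and is independent of $\bp$. Hence, given $U=i$, the vector $\bp(T)$ is Dirichlet with parameter $\lambda/2+\mathbf e_i$. This law has density $p_i/\lambda_i$ with respect to that of $\bp$, which proves (\ref{eq:dir}).

Let $\mathcal A_y$ be the event that $U\in\cS_y$ and $\sum_{i\in\cS_y}p_i<\tau^2$. The latter sum has mean at most $\tau^3$, so the second condition fails with probability at most $\tau$. For families $V=(V_y)$ of random variables, define the seminorm $\|V\|_*:=(\sum_y\E[1_{\mathcal A_y}V_y^2])^{1/2}$. Write $a_y(t):=\sqrt{F_y(\bp(t))}$. On $\mathcal A_y$,
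\begin{align}
0\le a_y(1)-\sqrt{Q(y)}\le{}&\left(a_y(1-\tau)-a_y(\tau)\right)_++|a_y(1)-a_y(1-\tau)|\notag\\
&+|a_y(\tau)-a_y(0)|+|a_y(0)-\sqrt{Q(y)}| .\label{eq:four}
\end{align}
Since $U$ and $\bp$ are independent, $\|a(1)-\sqrt Q\|_*^2\ge(1-\tau)J$. By (\ref{eq:couple}), the second and third terms on the right have squared seminorm at most $\tau\Gamma$. The fourth term does not depend on $U$, and both $F(\bp)$ and $Q$ are mixtures of rows. Its squared seminorm is therefore at most $\max_y\lambda(\cS_y)\,\Gamma\le\tau\Gamma$.

For the first term, fix $y$, $U$ and $\bp$. For $b\in\{0,1\}^K$, let $f(b)$ be the probability of $y$ when user $k$ takes the index $U$ if $b_k=1$ and draws from $\bp$ otherwise. Then $F(t)=F_y(\bp(t))$, and $\cE(t)\le\cE_y(\bp(t))$ by (F1). On $[\tau,1-\tau]$, put
\[
\omega(t):=\frac1{2t\sqrt{1-t}},\qquad Z(t):=\sigma+2\tau^{-3/2}+Ke^\tau\int_\tau^t\frac{d\xi}{\sqrt{1-\xi}} .
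\]
Here $\omega v=\frac12\sqrt{1-t}$ and $1/(Z\omega v)\le\tau$, so (\ref{eq:Z}) holds. Also $\sigma\le Z\le\sigma+R$ with $R:=2\tau^{-3/2}+2Ke^\tau$. Lemma~\ref{lem:ode} and (\ref{eq:sup}) give
\[
\left(a_y(1-\tau)-a_y(\tau)\right)_+^2\le R\int_\tau^1\frac{\cE_y(\bp(t))}{t}\,\frac{dt}{2\sqrt{1-t}} .
\]
Let $g_y(i,\bq):=\cE_y(\bq)/q_i$ if $i$ is the only index in $\cS_y$ with $q_i\ge\tau$, and $g_y(i,\bq):=0$ otherwise. On $\mathcal A_y\cap\{T\ge\tau\}$, the index $U$ has this property for $\bq=\bp(T)$, and $q_U\le T+\tau^2\le(1+\tau)T$. By (\ref{eq:dir}),
\[
\E\left[1_{\mathcal A_y}1_{\{T\ge\tau\}}\frac{\cE_y(\bp(T))}{T}\right]\le(1+\tau)\,\E\,g_y(U,\bp(T))\le(1+\tau)\,\E\,\cE_y(\bp),
\]
because at most one term of the sum in (\ref{eq:dir}) is nonzero. Summing over $y$, we see that the first term on the right of (\ref{eq:four}) has squared seminorm at most $(1+\tau)RC$.

The triangle inequality now yields
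\[
\sqrt{\frac{(1-\tau)J}{KC}}\le\sqrt{(1+\tau)\left(2e^\tau+\frac{2\tau^{-3/2}}{K}\right)}+3\pi\sqrt{\frac\tau2}.
\]
We insert this into (\ref{eq:J}) and divide by $KC\ln r$. The resulting bound depends only on $\tau$, $K$ and $r$, and $r\ge\min\{m,2^K\}\to\infty$. Letting first $K,m\to\infty$ and then $\tau\to0$ proves the claim.
\end{IEEEproof}

In the matching construction, several of the functions $f_i$ may be positive at the same input, in contrast to Section~\ref{sec:order}.
\begin{prop}\label{prop:lower}
If $K,n,m\to\infty$ and $\ln m=o(K\ln n)$, then $G(K,n,m)\ge(2-o(1))K\ln m$.
\end{prop}
\begin{IEEEproof}
Let $N:=m-1$ and $\eta:=\ln(4m2^K)/(K\ln n)$, so that $\eta\to0$. For words $c_1,\ldots,c_N$, write $s_i(x):=K-\dist(x,c_i)$. We first choose the words such that
\begin{equation}\label{eq:list}
\sum_{i\in\mathcal L}s_i(x)\le K+\eta K|\mathcal L|\qquad\text{for all $x$ and all index sets }\mathcal L.
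\end{equation}
Draw them independently and uniformly. For $|\mathcal L|=L\ge1$, there are at most $m^L$ sets, $n^K$ tuples $x$ and $2^{KL}$ patterns of agreements. A pattern that violates (\ref{eq:list}) has probability at most $n^{-K-\eta KL}$. The probability of failure is thus at most $\sum_{L\ge1}(m2^Kn^{-\eta K})^L=1/3$, so suitable words exist.

Fix $\delta\in(0,1/4)$ and let $s_0:=\lceil\delta K\rceil$. We may assume $\eta<\delta/2$ and $2s_0<K$. For $\mathcal L=\{i:s_i(x)\ge s_0\}$, we have $\delta K|\mathcal L|\le\sum_{i\in\mathcal L}s_i(x)$. Hence (\ref{eq:list}) gives
\begin{equation}\label{eq:budget}
\sum_{i:\,s_i(x)\ge s_0}s_i(x)\le\frac{K}{1-\eta/\delta}.
\end{equation}
With $\mathcal L=\{i,j\}$ and $x=c_j$, it also gives $s_i(c_j)\le2\eta K<s_0$ for $i\ne j$.

In (\ref{eq:profile}), choose
\[
\alpha_s=\frac{s}{\sqrt{K(K-s)}}\quad(s_0\le s<K),\qquad\beta_s=\sqrt{\frac{K-s}{K}}\quad(2s_0\le s\le K),
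\]
and let all other $\alpha_s$ and $\beta_s$ be zero. Then $s\beta_s^2+(K-s)\alpha_s^2\le s\,1_{\{s\ge s_0\}}$. Since $u_s\le z_s$, (\ref{eq:d}) gives $d(u_s^2,z_s^2)\le2\alpha_s^2$, which also holds if $z_s=0$. For $s<2s_0$, we have $d(u_s^2,z_{s-1}^2)=0$. For $s\ge2s_0$, we have $z_{s-1}\ge\sum_{j=s_0}^{2s_0-1}\alpha_j\ge\delta^2K$ and $\beta_s\le1$. Thus (\ref{eq:d}) gives
\[
d(u_s^2,z_{s-1}^2)\le2\kappa\beta_s^2,\qquad\kappa:=1+\frac1{\delta^2K}.
\]

Let $f_i(x):=u_{s_i(x)}^2$. Then $f_i(c_j)=0$ for $j\ne i$, and $A=u_K^2$. Under a product distribution, each $s_i(X)$ is a sum of independent Bernoulli variables. By (\ref{eq:ent}) and (\ref{eq:budget}),
\[
\sum_i\Ent f_i\le2\kappa\,\E\sum_{i:\,s_i(X)\ge s_0}s_i(X)\le\frac{2\kappa K}{1-\eta/\delta}=(2+o(1))K .
\]
On the other hand,
\[
u_K\ge\sum_{s=2s_0}^{K-1}(\alpha_s+\beta_s)=\sum_{s=2s_0}^{K-1}\sqrt{\frac K{K-s}}=\left(2\sqrt{1-2\delta}+o(1)\right)K .
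\]
Now (\ref{eq:erasure}) gives $G(K,n,m)\ge(2-4\delta-o(1))K\ln(m-1)$. Since $\delta$ can be arbitrarily small, the claim follows.
\end{IEEEproof}

If $\ln m=o(K\ln n)$, then eventually $r=m$. The two propositions therefore combine to
\begin{thm}\label{thm:const}
Along every sequence with $K,n,m\to\infty$ and $\ln m=o(K\ln n)$,
\[
G(K,n,m)=(2+o(1))\,K\ln m .
\]
In particular, this holds for $n=m\to\infty$ and $K\to\infty$ at arbitrary relative rates.
\end{thm}

\subsection{Weighted sum-rates}
We finally turn to the objective function that was studied in \cite{bw} for the $(2,2;2)$-MAC. For weights $0=w_0<w_1\le\cdots\le w_K$, let
\begin{align}
\Psi(P)&:=\sum_kw_k\,I(X_k;Y|X_1,\ldots,X_{k-1})\notag\\
&\phantom{:}=\sum_k(w_k-w_{k-1})\,I(X_k,\ldots,X_K;Y|X_1,\ldots,X_{k-1}).\label{eq:Psi}
\end{align}
Its maximum $\Psi^*$ over product distributions is the largest weighted sum-rate in the capacity region, by the polymatroid structure of the rate constraints \cite{tse}. The second expression shows that $\Psi$ is concave in the joint distribution $P$. For $K=n=2$, the argument for (\ref{eq:two}) thus gives $\Psi(P)\le2\Psi^*$.

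In general, fix $x,x'$ and let user $k$ send $x_k$ or $x_k'$ according to i.i.d.\ Bernoulli$(t)$ bits $B_k$. Let $\mathbf g:=(\sqrt{W(y|X)})_y$ and $\mathbf g_j:=\E[\mathbf g\,(B_j-t)]/\sqrt v$. By (F1) and (\ref{eq:d}), $\Ent f\ge\Var\sqrt f$. Together with Bessel's inequality for the orthonormal variables $(B_j-t)/\sqrt v$, $j\ge k$, this gives
\[
I(X_k,\ldots,X_K;Y|X_1,\ldots,X_{k-1})\ge\E\left\|\mathbf g-\E[\mathbf g|B_1,\ldots,B_{k-1}]\right\|^2\ge\sum_{j\ge k}\|\mathbf g_j\|^2
\]
in the Euclidean norm. By (\ref{eq:Psi}), $\sum_jw_j\|\mathbf g_j\|^2\le\Psi^*$. Moreover, $\frac d{dt}\E\mathbf g=v^{-1/2}\sum_j\mathbf g_j$, and $\mathbf g_j=0$ if $x_j=x_j'$. The Cauchy--Schwarz inequality and $\int_0^1v^{-1/2}dt=\pi$ yield
\[
h^2(W_x,W_{x'})\le\pi^2\,\Psi^*\sum_{j:\,x_j\ne x'_j}\frac1{w_j}.
\]
We apply Lemma~\ref{lem:diam} to the channels obtained by fixing the first $k-1$ inputs. For every joint distribution, the $k$-th mutual information in the second line of (\ref{eq:Psi}) is then at most $\pi^2(2+\ln r)\Psi^*\sum_{j\ge k}1/w_j$. Since $\sum_k(w_k-w_{k-1})\sum_{j\ge k}1/w_j=K$, we arrive at
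\begin{thm}\label{thm:weights}
For all weights $0<w_1\le\cdots\le w_K$ and all joint input distributions $P$,
\[
\Psi(P)\le\pi^2K(2+\ln r)\,\Psi^* .
\]
For two users with binary inputs, $\Psi(P)\le2\Psi^*$.
\end{thm}

For equal weights, Theorem~\ref{thm:order} shows that the first bound has the right order, and Theorem~\ref{thm:binary} shows that the second is best possible already for the $(2,2;2)$-MAC.

\section{Conclusions}\label{sec:concl}
We studied the factor by which the sum capacity of a discrete MAC can grow when the inputs are no longer required to be independent. Its worst case is of order $K\ln\min\{m,n^K\}$ for all $K,n,m\ge2$, and an upper bound of the same order holds for weighted sum-rates. For binary output, the worst-case factor is at most $\pi^2K/4$ and is asymptotic to this value. Its agreement with the Gaussian factor $K$ for the $(2,2;2)$-MAC is thus special to two users. If $K,n,m\to\infty$ with $\ln m=o(K\ln n)$, the worst-case factor is asymptotic to $2K\ln m$. We have not determined the exact value of $G(K,n,2)$ for $K\ge3$, nor the leading constants for fixed $m\ge3$ or for binary inputs with unrestricted output.

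\end{document}
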